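\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{{\mbox{\,$\blacksquare$}\par\medskip}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dP}{d_{\text{PIR}}}
\allowdisplaybreaks

\title{Symmetric Private Information Retrieval with Noisy User-Side Randomness: Exact Gaussian Cost at the PIR Rate and Exponentially Tight Bounds for Finite Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) of one out of $K$ messages from $N$ replicated, non-colluding databases, when the user holds a noisy observation of the databases' randomness instead of a subset of it. The databases and the user observe i.i.d.\ samples of a source $(X,Y)$, and we ask for the least number $\rho^*(d)$ of samples per message bit at download cost $d$. The parties are honest but curious, interaction and vanishing errors are allowed, and neither upload nor further randomness shared by the databases is charged. Let $M=1+N+\dots+N^{K-1}$. For a Gaussian source of signal-to-noise ratio $s$ and all $N\geq1$, $K\geq2$, we prove that SPIR at the download cost $\dP$ of ordinary PIR needs exactly $2(\dP-1)/\log\frac{1+Ms}{1+s}$ samples per bit. For every nontrivial finite source, we determine the whole curve $\rho^*(d)$ up to a factor $1+e^{-\Omega(M)}$. It follows that the 1-out-of-$K$ string oblivious transfer capacity of every discrete memoryless channel with distinct rows is $\max_{P_X}H(X|Y)/(K-1)$, up to an error exponentially small in $K$. We also find $\rho^*(\dP)$ exactly for $N=1$, $K=2$ and a binary symmetric source with crossover probability in $[1/6,1/2)$.
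\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a user fetches one of $K$ messages from $N$ replicated databases while hiding its choice from each of them \cite{CGKS}. Symmetric PIR (SPIR) also hides the other $K-1$ messages from the user \cite{GIKM}. Per message bit, the optimal download is $\dP=1+\frac1N+\dots+\frac{1}{N^{K-1}}$ for PIR \cite{PIR} and $\frac{N}{N-1}$ for SPIR \cite{SPIR}. Thus protecting the databases costs extra download, and cannot be done at all when $N=1$.

Wang and Ulukus \cite{WU} showed that both defects disappear if the user holds, in advance, a secret random subset of the databases' common randomness, and they found how large the subset and the rest must be. A secret subset is a very particular correlation: each symbol is either known perfectly or not known at all. Correlation obtained from a physical measurement or a radio link has no such structure, since every symbol is partly known. It is natural to ask what such randomness is worth for SPIR.

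For $N=1$ and unrestricted download, this is the question of oblivious transfer (OT) capacity \cite{CK,NW,AC}. For 1-out-of-$K$ OT, the capacity is known for erasure channels and for heavily erased generalized erasure channels \cite{NW,SC}. For $K=2$, general upper bounds appear in \cite{AC,RP}, and most lower bounds come from emulating erasures \cite{AC,SW}. Koyama and Watanabe \cite{KW} recently avoided this emulation, and obtained the rate $h(2q(1-q))-h(q)$ for the binary symmetric channel with crossover probability $q$. Two obstacles remain in the way of SPIR. First, on sources without erasures these protocols make the database send a linear amount of auxiliary information, so the download is no longer $\dP$. Second, the bounds are far apart. For $q=0.2$, combining \cite{KW} with the reduction in \cite{BCR} gives about $0.18/(K-1)$ message bits per sample, whereas the equivocation bound is $h(q)/(K-1)\approx0.72/(K-1)$.

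In this paper, we give a scheme for finite and Gaussian sources whose auxiliary download is sublinear, and converse bounds that hold for any number of rounds. Throughout, the parties are honest but curious, errors vanish with the message length, and only download and samples are counted. At download $\dP$, the scheme is exactly optimal for Gaussian sources for all $N$ and $K$, and for sufficiently noisy binary symmetric sources when $N=1$, $K=2$. For every nontrivial finite source, time-sharing it with classical SPIR is optimal at every download cost, up to a relative error exponentially small in $M=1+N+\dots+N^{K-1}$. In particular, the equivocation bound is the correct one for large $K$.

The scheme turns a short secret-subset key into a long one. The user compresses its observation, encrypts it with the one pad it knows, and uploads it. The database decrypts with every pad. Each wrong pad yields a fresh, plausible observation that the user does not know, and hashing all the observations gives longer pads than were spent. Letting the sender decode candidates for the receiver's data is the reverse reconciliation of \cite{KW}, where there are two candidates and the sender transmits a hash of their difference. The fact that wrong keys decrypt compressed data to plausible plaintexts underlies honey encryption \cite{JR}. The final retrieval uses the scheme of \cite{WU}. Our converse combines the PIR recursion of \cite{PIR,MR}, the auxiliary variable of \cite{RP}, and an entropy power argument in the manner of \cite{Ozarow}. The binary case needs a further perturbation argument.

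\section{Problem Formulation}
There are $N\geq1$ non-colluding databases, each storing $K\geq2$ independent uniform $L$-bit messages $W_{1:K}$. Let $(\bX,\bY)$ consist of $m$ i.i.d.\ samples of a source $(X,Y)$. Every database observes $\bX$, and the user observes $\bY$. The databases share further randomness $\cR$, and the user has private randomness $\cF$. The variables $W_{1:K}$, $(\bX,\bY)$, $\cR$ and $\cF$ are independent. Logarithms are binary unless stated otherwise, and $h$ is the binary entropy function.

A scheme has $D$ steps. In step $t$, the user sends a query of any finite length, possibly empty, to a database $n(t)$ fixed in advance, and receives one bit $A_t$. The query is a function of the desired index $k$, of $(\bY,\cF)$ and of the earlier answers. The answer is a function of $(W_{1:K},\bX,\cR)$ and of the queries that this database has received. Let $\Pi_n$ be the transcript at database $n$, and let $\Pi=\Pi_{1:N}$. A subscript $k$ on $P$, $H$ or $I$ indicates the desired index.

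The user forms an estimate $\hat W$ from $(k,\bY,\cF,\Pi)$. Write $W_{\bar k}$ for the undesired messages and $\|\cdot\|$ for total variation distance. For all $k,k',n$ we require
\begin{align}
\text{[reliability]}\quad & P_k(\hat W\neq W_k)\leq\epsilon, \label{rel}\\
\text{[user privacy]}\quad & \|P_k(W_{1:K},\bX,\cR,\Pi_n)-P_{k'}(W_{1:K},\bX,\cR,\Pi_n)\|\leq\epsilon, \label{up}\\
\text{[database privacy]}\quad & \|P_k(W_{\bar k},W_k,\bY,\cF,\Pi)-P(W_{\bar k})P_k(W_k,\bY,\cF,\Pi)\|\leq\epsilon. \label{dp}
\end{align}
A pair $(d,\rho)$ is achievable if some sequence of schemes has $L\to\infty$, $\epsilon\to0$, $\limsup D/L\leq d$ and $\limsup m/L\leq\rho$. Let $\rho^*(d)$ be the infimum of the achievable $\rho$ at a given $d$.

We consider finite sources, and Gaussian sources $Y=\sqrt{s}X+E$ with $s>0$ and $X,E$ independent standard normal. Let $Y_1,Y_2,\dots$ be conditionally independent given $X$, each distributed as $Y$. We call the source \emph{nontrivial} if $I(X;Y_2|Y_1)>0$. Define
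\begin{align}
M&=1+N+\dots+N^{K-1}, & \lambda(d)&=(M-1)\Big(1-\frac{N-1}{N}d\Big),\\
\Gamma_M&=I(X;Y_{2:M}|Y_1), & \bar\Gamma_M&=\inf_{Z-X-Y}\big[I(X;Z|Y)+(M-1)I(X;Y|Z)\big].
\end{align}
Note that $\lambda(\dP)=(M-1)N^{-K}=\dP-1$. For $N=1$, we have $M=\dP=K$ and $\lambda(d)=K-1$ for all $d$.

For a finite source, let $\bar X$ be $X$ after merging symbols that have the same conditional law of $Y$, and let $\bar{\mathcal X}$ be its support. The source is nontrivial exactly when $H(\bar X|Y)>0$. In that case, put
\begin{align}
\theta=\max_{x\neq x'\in\bar{\mathcal X}}\ \sum_y\sqrt{P(y|x)P(y|x')}<1. \label{theta}
\end{align}

\section{Main Results}
We first state general bounds, and then show how closely they meet.

\begin{theorem}\label{thm1}
For a nontrivial finite or Gaussian source, $N\geq1$ and $K\geq2$, no $d<\dP$ is achievable. For every $d\geq\dP$ with $\lambda(d)>0$,
\begin{align}
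\frac{\lambda(d)}{\bar\Gamma_M}\leq\rho^*(d)\leq\frac{\lambda(d)}{\Gamma_M}. \label{bounds}
\end{align}
\end{theorem}

The remaining range $\lambda(d)\leq0$ is $d\geq\frac{N}{N-1}$, where $\rho^*(d)=0$ by \cite{SPIR}.

\begin{theorem}\label{thm2}
For a nontrivial finite source, $N\geq1$, $K\geq2$, and every $d\geq\dP$ with $\lambda(d)>0$,
\begin{align}
0\leq H(\bar X|Y)-\frac{\lambda(d)}{\rho^*(d)}\leq(|\bar{\mathcal X}|-1)\,\theta^M\log e. \label{finite}
\end{align}
If the source has full support, the middle expression is at least $2^{-CM-1}$, where $C$ depends only on the source.
\end{theorem}

\begin{theorem}\label{thm3}
At $d=\dP$, the upper bound in \eqref{bounds} is exact in the following cases.
\begin{enumerate}
\item For the Gaussian source, for all $s>0$, $N\geq1$ and $K\geq2$,
\begin{align}
\rho^*(\dP)=\frac{\dP-1}{\frac12\log\frac{1+Ms}{1+s}}. \label{gauss}
\end{align}
\item For uniform binary $X$ observed through a binary symmetric channel with $\frac16\leq q<\frac12$, and $N=1$, $K=2$,
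\begin{align}
\rho^*(2)=\frac{1}{h(2q(1-q))-h(q)}. \label{bsc}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
In the subset model of \cite{WU}, the user-side amount $\rho_U$ corresponds to $\rho I(X;Y)$ and the hidden amount $\rho_S-\rho_U$ to $\rho H(X|Y)$. A constant $Z$ in $\bar\Gamma_M$ gives their inequality $\frac{N-1}{N}d+\rho_U\geq1$, and $Z=X$ at $d=\dP$ gives their inequality $\rho_S-\rho_U\geq\dP-1$. Theorem~\ref{thm2} says that, for large $M$, the equivocation $H(\bar X|Y)$ of any finite source is almost as useful as the same number of perfectly hidden bits.
\end{remark}

\begin{remark}
For $N\geq2$, the error in \eqref{finite} is doubly exponentially small in $K$. For the binary symmetric source with $q=0.1$, $N=2$ and $K=4$, it already fixes the whole curve to within $0.15\%$. For the Gaussian source, we show that $\bar\Gamma_M\leq\Gamma_M+\frac12\log e$. The two sides of \eqref{bounds} therefore have ratio tending to one in this case too.
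\end{remark}

\begin{remark}
The denominator of \eqref{bsc} is the rate of \cite{KW}. That protocol also downloads a hash of $2h(q)-h(2q(1-q))$ bits per sample, which gives $d\approx5$ at $q=0.2$. Our scheme attains the same rate at $d=2$, where it is optimal for $q\geq\frac16$.
\end{remark}

\begin{corollary}\label{cor1}
Consider a discrete memoryless channel with input alphabet $\mathcal X$, $|\mathcal X|\geq2$, and pairwise distinct rows, and define $\theta$ as in \eqref{theta}. Let $C_K$ be its 1-out-of-$K$ string OT capacity, for honest-but-curious parties with unlimited public discussion and requirements \eqref{rel}--\eqref{dp}. Then
\begin{align}
0\leq\max_{P_X}H(X|Y)-(K-1)C_K\leq(|\mathcal X|-1)\,\theta^K\log e. \label{ot}
\end{align}
\end{corollary}

\begin{remark}
We do not determine $\rho^*$ exactly for every finite source at fixed $M$, and $\Gamma_M$ is not always the answer. For a uniform bit erased with probability $p$, the user can name one unerased and $M-1$ erased sets of positions, as in \cite{SC}, and use them as the pads of Lemma~\ref{lem:retrieve}. With time-sharing and the converse, this gives $\rho^*(d)=\lambda(d)/\min\{p,(M-1)(1-p)\}$, whereas $\Gamma_M=p-p^M$.
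\end{remark}

\section{Motivating Example}
\begin{example}
Let $N=1$ and $K=M=3$. Let $X$ be uniform on $\{0,1\}^7$, and let $Y$ be uniform on the eight words within Hamming distance one of $X$. Let $u$ be the three-bit Hamming syndrome of $Y$. Given $X$, the syndrome is uniform and determines $Y$.

Suppose that the database already holds uniform three-bit pads $S_1,S_2,S_3$, and that the user holds $S_c$ for a secret $c$. The user uploads $T=u\oplus S_c$, and the database computes $B_j=T\oplus S_j$, as in Table~\ref{tab1}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
user's pad & $B_1$ & $B_2$ & $B_3$\\
\hline
$S_1$ & $u$ & $u\oplus S_1\oplus S_2$ & $u\oplus S_1\oplus S_3$\\
$S_2$ & $u\oplus S_2\oplus S_1$ & $u$ & $u\oplus S_2\oplus S_3$\\
$S_3$ & $u\oplus S_3\oplus S_1$ & $u\oplus S_3\oplus S_2$ & $u$\\
\hline
\end{tabular}
\caption{The three decryptions of the user's upload.}
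\label{tab1}
\end{table}

In every row, $T,B_1,B_2,B_3$ are independent and uniform given $X$, so $c$ stays secret. The database decodes each $B_j$ to a word $Y_j$ near $X$. It now holds three conditionally independent observations of $X$, and the user knows only $Y_c=Y$. The user's uncertainty about the other two is $H(Y_2,Y_3|Y_1)=6+\Gamma_3$ bits, while only $6$ hidden pad bits were spent. Nothing was downloaded.

Three distinct observations determine $X$, two distinct ones leave one bit, and a single one leaves three bits. Hence $\Gamma_M=3-3\cdot8^{1-M}-28(2^M-2)8^{-M}$. This gives $\Gamma_3=2.625$ and $\Gamma_6>2.99$, against $H(X|Y)=3$. Over many samples, hashing turns the uncertainty into new pads. Part of them replaces the spent pads, and the surplus protects the messages.
\end{example}

A general source has no syndrome that is both uniform and decodable. A Slepian--Wolf hash is almost such a syndrome, but its few redundant bits would reveal which decryption is the true one. In Section~\ref{sec:ach}, we handle those bits by a secure computation of sublinear cost.

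\section{Converse Proof}
Fix a sequence of schemes achieving $(d,\rho)$. By adding unused steps and samples, we may assume that $D/L\to d$ and $m/L\to\rho$, and it suffices to treat $\rho>0$. We use the following continuity bound \cite{Winter}. If $A$ has $a$ bits and two laws of $(A,B)$ are within $\epsilon$, then their values of $H(A|B)$ differ by at most $a\,\omega(\epsilon)$. Here $\omega(\epsilon)\to0$ does not depend on the alphabet of $B$. In particular, \eqref{dp} gives $I_k(W_{\bar k};W_k,\bY,\cF,\Pi)=o(L)$.

Fix a channel $P_{Z|X}$, and let $\bZ$ be its memoryless output on $\bX$, generated with independent noise. For $J\subseteq[K]$, put
\begin{align}
\iota=mI(X;Y|Z),\qquad G_k(J)=H_k(\Pi|W_J,\bZ,\bY,\cF).
\end{align}
Lemmas~\ref{lem:switch}--\ref{lem:general} give the general bounds. Lemma~\ref{lem:gauss} treats the Gaussian source, and Lemmas~\ref{lem:single}--\ref{lem:binary} treat channels and the binary source.

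\begin{lemma}[Changing the desired index]\label{lem:switch}
For all $k,k'$ and $J$,
\begin{align}
G_{k'}(J)\leq N\big(G_k(J)+\iota\big)+o(L).
\end{align}
\end{lemma}
\begin{Proof}
Let $O=(W_J,\bZ)$. Let $\Pi_n^t$ be the transcript at database $n$ up to and including the query of step $t$, and set
\begin{align}
a_{k,n}=\sum_{t:\,n(t)=n}H_k(A_t|O,\Pi_n^t).
\end{align}
The queries are functions of $(\bY,\cF)$ and the earlier answers. Therefore
\begin{align}
G_{k'}(J)=\sum_tH_{k'}(A_t|O,\bY,\cF,A_{1:t-1})\leq\sum_na_{k',n}\leq\sum_na_{k,n}+D\,\omega(\epsilon).
\end{align}
The last step uses \eqref{up}, which remains valid when $\bZ$ is appended. Let $\Sigma=(W_{1:K},\bX,\cR)$. Each answer is a function of $\Sigma$ and $\Pi_n^t$, so
\begin{align}
a_{k,n}=\sum_{t:\,n(t)=n}I_k(\Sigma;A_t|O,\Pi_n^t)\leq I_k(\Sigma;\Pi_n|O)\leq I_k(\Sigma;\bY,\cF,\Pi|O)\leq\iota+G_k(J),
\end{align}
since $I(\Sigma;\bY,\cF|O)=I(\bX;\bY|\bZ)=\iota$.
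\end{Proof}

\begin{lemma}[What the messages reveal about the source]\label{lem:reveal}
We have $d\geq\dP$. Moreover, with $U=(W_{1:K},\cF,\Pi)$, there is an index $k$ such that
\begin{align}
I_k(\bZ;U|\bY)&\geq\lambda(d)L-(M-1)\iota-o(L), \label{lowZ}\\
I_k(\bX;U|\bY)&\leq(d-1)L+o(L). \label{upX}
\end{align}
\end{lemma}
\begin{Proof}
Relabel the messages so that $k=1$ minimizes $G_k([K])$, and put $g_j=G_j([j])$. By Fano's inequality,
\begin{align}
G_j([j-1])-g_j=I_j(W_j;\Pi|W_{1:j-1},\bZ,\bY,\cF)\geq L-o(L).
\end{align}
Since $G_1(\emptyset)\leq D$, this and Lemma~\ref{lem:switch} give
\begin{align}
g_1\leq D-L+o(L),\qquad L+g_{j+1}\leq N(g_j+\iota)+o(L)\quad(1\leq j<K). \label{rec}
\end{align}
For $Z=X$ we have $\iota=0$, and iterating \eqref{rec} from $g_K\geq0$ gives $d\geq\dP$.

For general $Z$, put $\delta_j=L-N\iota-(N-1)g_j$. Then \eqref{rec} says that $g_j-g_{j+1}\geq\delta_j-o(L)$. Hence
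\begin{align}
\delta_{j+1}=\delta_j+(N-1)(g_j-g_{j+1})\geq N\delta_j-o(L).
\end{align}
Also, $\delta_1\geq N\big(L-\frac{N-1}{N}D-\iota\big)-o(L)$. Summing over $j<K$, and using $N(1+\dots+N^{K-2})=M-1$, we get
\begin{align}
g_1-g_K\geq\lambda(d)L-(M-1)\iota-o(L).
\end{align}
On the other hand, $g_K\geq G_1([K])$ by the relabeling, so
\begin{align}
g_1-g_K&\leq I_1(W_{2:K};\Pi|W_1,\bZ,\bY,\cF)\\
&\leq I_1(W_{2:K};\Pi|W_1,\bY,\cF)+I_1(W_{2:K};\bZ|W_1,\bY,\cF,\Pi)\\
&\stackrel{\eqref{dp}}{\leq}o(L)+I_1(\bZ;U|\bY).
\end{align}
This proves \eqref{lowZ}. Finally, by independence and Fano's inequality,
\begin{align}
I_1(\bX;U|\bY)=I_1(\bX;\Pi|W_{1:K},\bY,\cF)\leq H_1(\Pi|W_1,\bY,\cF)\leq D-L+o(L),
\end{align}
which is \eqref{upX}.
\end{Proof}

\begin{lemma}[Minimal number of samples]\label{lem:general}
We have $\rho\bar\Gamma_M\geq\lambda(d)$. For a finite source, $\bar\Gamma_M\leq H(\bar X|Y)$. If it is nontrivial and has full support, then $\bar\Gamma_M\leq H(\bar X|Y)-2^{-CM-1}$.
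\end{lemma}
\begin{Proof}
The first claim follows from \eqref{lowZ} and $I_k(\bZ;U|\bY)\leq I(\bZ;\bX|\bY)=mI(X;Z|Y)$. The second follows by taking $Z=\bar X$.

For the third, let $Z=\bar X$ with probability $1-\delta$, and let $Z$ be a uniformly chosen other symbol otherwise. Full support gives a constant $C$ such that
\begin{align}
H(Z|Y)&\leq\mathbb E[-\log P_{\bar X|Y}(Z|Y)]\leq H(\bar X|Y)+C\delta,\\
I(X;Y|Z)&\leq\mathbb E\Big[\log\frac{P_{Y|\bar X}(Y|\bar X)}{P_{Y|\bar X}(Y|Z)}\Big]\leq C\delta.
\end{align}
As $H(Z|X)\geq\delta\log\frac1\delta$, we obtain $\bar\Gamma_M\leq H(\bar X|Y)-\delta(\log\frac1\delta-CM)$. Take $\delta=2^{-CM-1}$.
\end{Proof}

\begin{lemma}[Gaussian source]\label{lem:gauss}
For the Gaussian source, $\bar\Gamma_M\leq\frac12\log\frac{1+Ms}{1+s}+\frac12\log e$. If $d=\dP$, then
\begin{align}
\gamma:=\frac{\dP-1}{\rho}\leq\frac12\log\frac{1+Ms}{1+s}.
\end{align}
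\end{lemma}
\begin{Proof}
Let $Z$ be $X$ plus independent Gaussian noise of variance $\tau$, and let $v=\mathrm{Var}(X|Y)=\frac1{1+s}$. Then
\begin{align}
I(X;Z|Y)=\frac12\log\Big(1+\frac v\tau\Big),\qquad I(X;Y|Z)=\frac12\log\Big(1+\frac{s\tau}{1+\tau}\Big).
\end{align}
The choice $\tau=\frac{1}{(M-1)s}$ gives the first claim.

Now let $d=\dP$. By \eqref{upX}, the differential entropy of $\bX$ given $(U,\bY)$ is at least $\frac m2\log(2\pi e\,v2^{-2\gamma})-o(m)$. By the conditional entropy power inequality \cite{Bergmans}, that of $\bZ$ given $(U,\bY)$ is at least $\frac m2\log\big(2\pi e(v2^{-2\gamma}+\tau)\big)-o(m)$. Since $\lambda(\dP)=\dP-1$, dividing \eqref{lowZ} by $m$ and passing to the limit gives
\begin{align}
\gamma-\frac{M-1}{2}\log\Big(1+\frac{s\tau}{1+\tau}\Big)\leq\frac12\log\frac{v+\tau}{v2^{-2\gamma}+\tau}.
\end{align}
Equivalently, for every $\tau>0$,
\begin{align}
\frac{v+\tau2^{2\gamma}}{v+\tau}\leq\Big(1+\frac{s\tau}{1+\tau}\Big)^{M-1}.
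\end{align}
Both sides equal one at $\tau=0$. Comparing derivatives there gives $(2^{2\gamma}-1)/v\leq(M-1)s$, that is, $2^{2\gamma}\leq\frac{1+Ms}{1+s}$.
\end{Proof}

\begin{lemma}[Single database]\label{lem:single}
For $N=1$ and every $k$, the chain $W_{1:K}-(\bX,\Pi)-(\bY,\cF)$ is Markov, and
\begin{align}
H_k(W_k|\bY,\Pi)=o(L),\qquad H_k(W_{1:K}|\bX,\Pi)=o(L). \label{decode}
\end{align}
Moreover, the left inequality in \eqref{ot} holds.
\end{lemma}
\begin{Proof}
The event that $\Pi$ takes a given value is the intersection of a condition on $(W_{1:K},\bX,\cR)$ and a condition on $(\bY,\cF)$. The joint law therefore factorizes, which gives the stated chain and also the chain $W_{1:K}-(\bY,\Pi)-\cF$. By Fano's inequality, both $H_j(W_j|\bY,\Pi)$ and $H_j(W_j|\bX,\Pi)$ are $o(L)$ for every $j$. By \eqref{up} and continuity, $H_k(W_j|\bX,\Pi)=o(L)$ for all $j,k$. This proves \eqref{decode}.

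The argument does not use a bound on $D$. It also applies when $\bX$ is an adaptively chosen channel input, because the channel contributes only the factor $\prod_iP(y_i|x_i)$. In that setting, \eqref{dp} and \eqref{decode} give
\begin{align}
(K-1)L-o(L)\leq H_1(W_{2:K}|\bY,\Pi)\leq H_1(\bX|\bY)+o(L)\leq m\max_{P_X}H(X|Y)+o(L),
\end{align}
as required. This is the equivocation bound of \cite{AC}, for $K$ messages.
\end{Proof}

In the rest of this section, $N=1$, $K=d=2$, entropies are in nats, and the source is binary symmetric on $\{\pm1\}$ with $0<q<\frac12$. Put $r=1-2q$ and $\alpha=\artanh r$, so that $P(x|y)=e^{\alpha xy}/(2\cosh\alpha)$. Let $\psi(\mu)$ be the entropy of a sign with mean $\mu$. Then $\psi$ is concave and $\psi'=-\artanh$.

\begin{lemma}[Single-letter constraints]\label{lem:perturb}
Fix $\eta\in(0,\frac12)$. For each scheme there are random variables $\nu\in(-1,1)$ and $\sigma\in\{\pm1\}$ such that
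\begin{align}
&\frac{L\ln2}{m}\leq h(q)-\mathbb E\psi(\nu)+h(\eta)+o(1), \label{sl1}\\
&\mathbb E\nu=r,\qquad|\mathbb E[\sigma\nu]-r|\leq2\eta+o(1), \label{sl2}\\
&\mathbb E\big[(\nu-r)\big(\artanh\nu-\alpha(1+\sigma)\big)\big]\leq o(1). \label{sl3}
\end{align}
\end{lemma}
\begin{Proof}
We place the two possible users on one probability space. Draw $(W_{1:2},\bX,\Pi)$ from $P_1$. Then draw $\bY_1$ and $\bY_2$ independently, with $\bY_j$ following the law of $\bY$ given $(\bX,\Pi)$ under $P_j$. By Lemma~\ref{lem:single} and \eqref{up}, the law of $(W_{1:2},\bX,\Pi,\bY_j)$ agrees with $P_1$ for $j=1$, and is within $\epsilon$ of $P_2$ for $j=2$. Let $\Omega=(\bY_1,\bY_2,\Pi)$. By \eqref{dp} and \eqref{decode},
\begin{align}
L\ln2-o(L)\leq I(W_2;\bY_2|\bY_1,\Pi)\leq I(\bX;\bY_2|\bY_1,\Pi)\leq mh(q)-H(\bX|\Omega). \label{rate}
\end{align}
Next, $D\ln2\geq I_j(\bX;\Pi|\bY,\cF)+I_j(W_{1:2};\Pi|\bX,\bY,\cF)$. The last term is $2L\ln2-o(L)$ by \eqref{decode}, and $D=2L+o(L)$. Hence $I_j(\bX;\Pi|\bY)=o(m)$, and so
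\begin{align}
H(\bX|\bY_j,\Pi)=mh(q)-o(m),\qquad j=1,2. \label{noleak}
\end{align}

We now define $\bZ$ differently. Independently for each $i$, let $Z_i=X_i$ with probability $1-\eta$, and otherwise let $Z_i$ be a fresh sample from $P_{X|Y}(\cdot|Y_{1,i})$. For any $O$, write $\Delta(O)=H(\bZ|O)-H(\bX|O)$. Since $I(\bY_1;\bY_2|\bX,\Pi)=0$,
\begin{align}
0\leq I(\bY_1;\bY_2|\bZ,\Pi)-I(\bY_1;\bY_2|\bX,\Pi)=\Delta(\bY_1,\Pi)+\Delta(\bY_2,\Pi)-\Delta(\Pi)-\Delta(\Omega). \label{four}
\end{align}
We bound the first three terms on the right.

First, $H(\bZ|\bY_1)=mh(q)$, so \eqref{noleak} gives $\Delta(\bY_1,\Pi)\leq o(m)$.

Second, $H(\bZ|\bY_2,\Pi)\leq\sum_i\mathbb E[-\ln P_{X|Y}(Z_i|Y_{2,i})]$. With \eqref{noleak} and $\mathbb E[X_iY_{2,i}]=r+O(\epsilon)$, this gives
\begin{align}
\Delta(\bY_2,\Pi)\leq\eta\alpha\sum_i\mathbb E[(X_i-rY_{1,i})Y_{2,i}]+o(m). \label{second}
\end{align}

Third, $I(\bZ;\Pi|\bY_1)\leq I(\bX;\Pi|\bY_1)=o(m)$. These two quantities are the average divergences of the laws of $\bZ$ and $\bX$, given $(\bY_1,\Pi)$, from the product law $\prod_iP_{X|Y}(\cdot|Y_{1,i})$. Let $\tilde{\bX}$ have this product law given $(\bY_1,\Pi)$. Marton's inequality \cite{Marton} states that a law at divergence $\delta$ from a product law on $m$ coordinates can be coupled to it at expected Hamming distance at most $\sqrt{m\delta/2}$. Thus each of $\bX$ and $\bZ$ can be coupled to $\tilde{\bX}$, given $(\bY_1,\Pi)$, at expected distance $o(m)$. By Fano's inequality applied to each coordinate, $H(\bX|\Pi)$ and $H(\bZ|\Pi)$ are both within $o(m)$ of $H(\tilde{\bX}|\Pi)$. Hence $\Delta(\Pi)=o(m)$.

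By \eqref{four}, the right side of \eqref{second} therefore also bounds $\Delta(\Omega)$. Let $\Omega_i=(\Omega,X_{1:i-1},Z_{i+1:m})$. Telescoping and the chain rule give
\begin{align}
\Delta(\Omega)=\sum_i\big[H(Z_i|\Omega_i)-H(X_i|\Omega_i)\big],\qquad H(\bX|\Omega)\geq\sum_iH(X_i|\Omega_i). \label{tele}
\end{align}
For a uniformly random $i$, put
\begin{align}
\sigma=Y_{1,i}Y_{2,i},\qquad\mu=Y_{1,i}\,\mathbb E[X_i|\Omega_i],\qquad\nu=Y_{1,i}\,\mathbb E[Z_i|\Omega_i]=(1-\eta)\mu+\eta r.
\end{align}
Then $\mathbb E\mu=r$, $\mathbb E[\sigma\mu]=r+o(1)$ and $|\nu-\mu|\leq2\eta$, which gives \eqref{sl2}. Since $|\psi(\nu)-\psi(\mu)|\leq h(\eta)$, \eqref{rate} and \eqref{tele} give \eqref{sl1}. Finally, by concavity of $\psi$ and the bound on $\Delta(\Omega)$,
\begin{align}
\eta\,\mathbb E[(\mu-r)\artanh\nu]\leq\mathbb E[\psi(\nu)-\psi(\mu)]\leq\eta\alpha\,\mathbb E[(\mu-r)\sigma]+o(1).
\end{align}
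As $\nu-r=(1-\eta)(\mu-r)$ has mean zero, this is \eqref{sl3}.
\end{Proof}

\begin{lemma}[Binary symmetric source]\label{lem:binary}
If $\frac16\leq q<\frac12$, then $(\ln2)/\rho\leq h(2q(1-q))-h(q)$, with $h$ in nats.
\end{lemma}
\begin{Proof}
Put
\begin{align}
\nu_*=\tanh2\alpha=\frac{2r}{1+r^2},\qquad\beta=\frac{(1-r^2)\artanh(r^2)}{r^2},\qquad\xi_{-1}=\beta r,\qquad\xi_{1}=\frac{\ln2-\psi(\nu_*)}{\nu_*},
\end{align}
and define
\begin{align}
F_\sigma(\nu)=\psi(\nu)+\beta(\nu-r)\big(\artanh\nu-\alpha(1+\sigma)\big)+\xi_\sigma\nu.
\end{align}
We claim that $F_\sigma\geq\ln2$ on $(-1,1)$. Directly, $F_{-1}(0)=F_1(\nu_*)=\ln2$ and $F_{-1}'(0)=0$. Using $\ln2-\psi(\nu_*)=2\alpha\nu_*-2\artanh(r^2)$, we also find
\begin{align}
F_1'(\nu_*)=\beta\,\frac{\nu_*-r}{1-\nu_*^2}-\frac{2\artanh(r^2)}{\nu_*}=0.
\end{align}
It remains to check convexity. We have
\begin{align}
F_\sigma''(\nu)=\frac{(\nu-\beta r)^2+2\beta-1-\beta^2r^2}{(1-\nu^2)^2}.
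\end{align}
For $r^2\leq\frac49$, the series of $\artanh$ gives $1\geq\beta\geq(1-r^2)(1+r^4/3)>0.59$. On this range of $\beta$ we have $2\beta-1-\frac49\beta^2>0$, and the claim follows.

By \eqref{sl2}, $\mathbb E[\xi_\sigma\nu]=\xi_1r+O(\eta)+o(1)$. Taking the expectation of $F_\sigma(\nu)\geq\ln2$ and using \eqref{sl3},
\begin{align}
\mathbb E\psi(\nu)\geq\ln2-\xi_1r-O(\eta)-o(1).
\end{align}
Here $\ln2-\xi_1r=\frac{1-r^2}{2}\ln2+\frac{1+r^2}{2}\psi(\nu_*)$. This is the entropy of $X$ given two conditionally independent observations, namely $2h(q)-h(2q(1-q))$. Substitute in \eqref{sl1}, let $L\to\infty$, and then let $\eta\to0$.
\end{Proof}

\section{Achievability Proof}\label{sec:ach}
The scheme first builds the kind of key used in \cite{WU}, and then retrieves the message with it. The key is built between the user and database~1, which we call the database. The user forwards its own messages to the other databases. Since they share $(\bX,\cR)$, they can reproduce the view of database~1, and they learn nothing more.

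The user has a secret index $c\in[M]$. Suppose that the database has view $\mathsf D$ and computes $\ell$-bit pads $S_{1:M}$ from it, while the user has view $\mathsf U$ and computes $\hat S$. We call this an \emph{$\ell$-bit key with error $\epsilon$} if the following hold for every $c$.
\begin{enumerate}
\item[(K1)] The law of $(\mathsf D,\hat S)$ is within $\epsilon$ of a law in which $\hat S=S_c$ and the distribution of $\mathsf D$ does not depend on $c$.
\item[(K2)] The law of $(S_{1:M},\hat S,\mathsf U)$ is within $\epsilon$ of a law in which $S_{1:M}$ is uniform, $\hat S=S_c$, and $(S_j)_{j\neq c}$ is independent of $(\mathsf U,S_c)$.
\end{enumerate}

\begin{lemma}[Retrieval from a key \cite{WU}]\label{lem:retrieve}
An $\ell$-bit key with error $\epsilon$ gives SPIR with $L=N^K\ell$, a further download of $\dP L$ bits, and error $O(\epsilon)$.
\end{lemma}
\begin{Proof}
Use the PIR scheme of \cite{PIR} on $\ell$-bit symbols. Each database returns $M$ sums, and $NM\ell=\dP L$. There are $M-1$ sums of undesired symbols. Each appears alone at one database, and is added to a new desired symbol at every other database. The one remaining answer of each database is a desired symbol alone.

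Choose $c$ uniformly. Ask each database to add $S_c$ to its lone desired symbol. Assign the other pads to the $M-1$ undesired sums by a uniformly random bijection, and ask for each such pad to be added wherever its sum appears. Each database sees its PIR query and a uniformly random assignment of the $M$ pads to its $M$ answers. By (K1), this assignment is independent of the rest of its view, up to $O(\epsilon)$. The user removes $S_c$ and cancels the padded sums as in PIR. Its answers depend on the undesired messages only through those padded sums, so (K2) gives database privacy.
\end{Proof}

We need a small amount of general secure computation. The next lemma is standard for finite sources \cite{CK,NW,AC}. We include the construction in order to cover the Gaussian source and to count the download.

\begin{lemma}[Small secure computations]\label{lem:seed}
For a nontrivial finite or Gaussian source, the two parties can securely evaluate a randomized Boolean circuit of size $g$, with error $g2^{-\Omega(\kappa)}$, using $g\kappa^{O(1)}$ samples and downloaded bits.
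\end{lemma}
\begin{Proof}
For honest-but-curious parties, such a circuit can be evaluated perfectly with $O(g)$ one-bit OTs and $O(g)$ bits of communication \cite{GV}, and statistical errors add under composition \cite{Canetti}. It thus suffices to build a one-bit OT.

We first describe a \emph{trial}. It uses $O(\kappa)$ samples and downloaded bits, and fails with probability $2^{-\Omega(\kappa)}$. It gives the database a uniform bit $A$. It gives the user a flag that is independent of the database's view, and that equals each of \emph{good} and \emph{bad} with constant positive probability. The entropy of $A$ given a finite-valued observation of the user in a good trial is smaller, by a constant, than its entropy given the user's whole view in a bad trial.

For a finite source, choose $x,x'$ with different conditional laws of $Y$ and a common possible output. The database announces the position of the first pair of samples equal to $(x,x')$ or $(x',x)$, and $A$ is the order. The trial is bad if the user's two samples there are equal, and good otherwise. The probability of being bad is $\sum_yP(y|x)P(y|x')\in(0,1)$ for either order. A bad trial reveals nothing about $A$. A good trial does, because the two orders give different output laws.

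For the Gaussian source, the database announces the position of the first sample with $1\leq|X|\leq2$, together with $|X|$ to $\kappa$ binary places, and $A$ is the sign of $X$. The law of $|Y|$ given $X$ depends only on $|X|$. The conditional quantile of $|Y|$ is therefore uniform and independent of the database's view. The trial is good if this quantile exceeds $1-\delta$, and bad if it is below $\delta$. For a small constant $\delta$, the sign of $Y$ almost determines $A$ in a good trial, while $(|X|,Y)$ says almost nothing about $A$ in a bad one. Rounding $|X|$ changes the flag with probability $O(2^{-\kappa})$.

After $O(\kappa)$ trials, the user picks $\kappa$ good and $\kappa$ bad trials at random. It names the two sets, placing the good one in the position of its choice. To the database, they are a uniformly random pair of disjoint sets for either choice. For each set, the database sends a Slepian--Wolf hash of its bits, at a rate strictly between the two entropies. It also sends the corresponding input bit, padded with a further one-bit hash. The user decodes the good set, and the other pad is hidden by the leftover hash lemma. All errors are $2^{-\Omega(\kappa)}$.
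\end{Proof}

Let $V$ be a finite-valued function of $Y$, and let $V_j$ be the same function of $Y_j$. Put
\begin{align}
H_0=H(V|X),\qquad H_1=\frac{H(V_{2:M}|Y_1)}{M-1},\qquad\text{so that}\qquad H_1-H_0=\frac{I(X;V_{2:M}|Y_1)}{M-1}. \label{gain}
\end{align}
For a finite source, take $V=Y$. For the Gaussian source, take a fine quantization. Then $I(X;V_{2:M}|Y_1)$ is equal or arbitrarily close to $\Gamma_M$, and we may assume $H_1>H_0$. This forces $H_0>0$, since otherwise all $V_j$ coincide and $H_1=0$. For a large block length $b$, let
\begin{align}
a=\lfloor bH_0-b^{2/3}\rfloor,\qquad a'=\lceil bH_0+b^{2/3}\rceil,\qquad a''=\lfloor bH_1-b^{2/3}\rfloor.
\end{align}

\begin{lemma}[Hash functions]\label{lem:hash}
There are functions $f,e_1,\dots,e_M$ of a block $V^b$, where $f$ has $a'$ output bits and each $e_j$ has $a''$, such that the following hold with $\eta_b=e^{-\Omega(b^{1/3})}$.
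\begin{enumerate}
\item[(a)] The first $a$ bits $f_{1:a}(V^b)$ are within $\eta_b$ of being uniform and independent of $X^b$.
\item[(b)] A decoder recovers $V^b$ from $(X^b,f(V^b))$ with error probability at most $\eta_b$.
\item[(c)] For every $c$, the tuple $(e_j(V_j^b))_{j\neq c}$ is within $\eta_b$ of being uniform and independent of $Y_c^b$.
\end{enumerate}
\end{lemma}
\begin{Proof}
Choose all functions independently and uniformly at random. It suffices to bound the expected errors. The conditional self-information of a finite-valued variable has exponential tails. By Bernstein's inequality, its sum over a block is within $b^{2/3}/2$ of its mean, except with probability $e^{-\Omega(b^{1/3})}$. This gives (a) by the leftover hash lemma, and (b) by the Slepian--Wolf union bound.

Part (c) is a joint binning statement as in \cite{YAG}. By exchangeability, the increments $H(V_j|V_{2:j-1},Y_1)$ do not increase with $j$. Hence $H(V_J|Y_c)\geq|J|H_1$ for every $J\subseteq[M]\setminus\{c\}$. After discarding an event of probability $e^{-\Omega(b^{1/3})}$, we thus have
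\begin{align}
P(v_J^b|y_c^b)\leq2^{-|J|a''-b^{2/3}/2}\quad\text{for all nonempty }J\subseteq[M]\setminus\{c\}.
\end{align}
Fix $y_c^b$, and let $\Lambda=2^{(M-1)a''}$ be the number of outputs. Two input tuples that agree exactly on the components in $J$ both map to a given output with probability $2^{|J|a''}\Lambda^{-2}$. For $J=\emptyset$, the two events are independent. So the retained mass of each output has variance at most $2^{M-b^{2/3}/2}\Lambda^{-2}$. Summing the standard deviations over the $\Lambda$ outputs proves (c).
\end{Proof}

Put $\kappa=\lceil\log^2b\rceil$. The scheme has the following steps.
\begin{enumerate}
\item \emph{Initial key:} The database draws $M$ uniform $a$-bit pads. The user obtains pad $c$ by a secure computation of size $O(b)$.
\item \emph{Encrypted upload:} Take a fresh block $(X^b,Y^b)$. Remove the first $a$ bits $S_j^\circ$ from each pad, and the first $a$ bits $\hat S^\circ$ from the user's copy. The user sends $T=f_{1:a}(V^b)\oplus\hat S^\circ$. The database sets $B_j=T\oplus S_j^\circ$ for all $j$.
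\item \emph{Completion:} For $t=a+1,\dots,a'$, the database computes from the source law
\begin{align}
p_j=P\big(f_t(V^b)=1\,\big|\,X^b,\ f_{1:t-1}(V^b)=B_j\big),\qquad j\in[M],
\end{align}
rounded to $\kappa$ bits, with $p_j=\frac12$ if the condition has probability zero. A secure computation takes $p_{1:M}$ from the database and $(c,f_t(V^b))$ from the user. It returns $M$ bits to the database and nothing to the user. Bit $c$ is $f_t(V^b)$. Every other bit $j$ is an independent Bernoulli$(p_j)$ bit, drawn with coins hidden from both parties. The database appends bit $j$ to $B_j$. The circuit has size $O(\kappa)$.
\item \emph{Key renewal:} The database decodes $\hat V_j^b$ from $(X^b,B_j)$ and appends $e_j(\hat V_j^b)$ to pad $j$. The user appends $e_c(V^b)$ to its copy.
\item \emph{Retrieval:} After running steps 2--4 on $b$ blocks, apply Lemma~\ref{lem:retrieve}.
\end{enumerate}

\begin{lemma}[Key growth]\label{lem:grow}
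Suppose that the secure computations are ideal. Then steps 2--4 turn an $\ell$-bit key with error $\epsilon$, where $\ell\geq a$, into an $(\ell-a+a'')$-bit key with error $\epsilon+O(\eta_b+b2^{-\kappa})$.
\end{lemma}
\begin{Proof}
Rounding changes the joint law by at most $Ma'2^{-\kappa}$, so assume that the $p_j$ are exact. In each of (K1) and (K2), the new variables are obtained from the old ones using fresh samples and coins. We may therefore start from the ideal law in that condition, at a cost of $\epsilon$.

For (K1), we have $\hat S=S_c$, so $T\oplus S_c^\circ$ is the true prefix of $f(V^b)$. The true later bits follow exactly the conditional probabilities used in step 3. Thus, given $(\mathsf D,X^b,T)$, all $M$ strings $B_j$, including $B_c$, are independent completions of their prefixes by the same rule. By (a), $T$ is within $\eta_b$ of being uniform and independent of $(\mathsf D,X^b)$. The new view $(\mathsf D,X^b,T,B_{1:M})$ is therefore within $\eta_b$ of a law that does not depend on $c$. By (b), the user's new string equals pad $c$, except with probability $\eta_b$.

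For (K2), the strings $S_j^\circ$, $j\neq c$, are uniform and independent of $(\mathsf U,S_c)$, of the unused pad bits and of the fresh block. The same is then true of the prefixes $T\oplus S_j^\circ$, $j\neq c$. This has two consequences. First, $(X^b,Y^b,B_{1:M})$ is independent of $(\mathsf U,S_c)$ and the unused bits. Second, applying (a) once for each $j\neq c$, its law is within $(M-1)\eta_b$ of that of
\begin{align}
\big(X^b,\,Y_c^b,\,f(V_1^b),\dots,f(V_M^b)\big).
\end{align}
Under this law, (b) shows that the appended strings are $e_j(V_j^b)$ for all $j$, except with probability $M\eta_b$. By (c), those with $j\neq c$ are within $\eta_b$ of being uniform and independent of $Y_c^b$. The string $e_c(V_c^b)$ is a function of $Y_c^b$, and it is within $\eta_b$ of uniform by (c) applied to another index. The user's view has gained only $Y_c^b$. This proves (K2).
\end{Proof}

We now count the cost. After $b$ blocks, the key has length
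\begin{align}
\ell=a+b(a''-a)=b^2(H_1-H_0)-o(b^2)
\end{align}
and error $O(b\eta_b+b^22^{-\kappa})=o(1)$. The secure computations have total size $O(b^{5/3}\kappa)$. By Lemma~\ref{lem:seed}, implementing them on separate samples adds $o(1)$ to the errors in \eqref{rel}--\eqref{dp}, and uses $o(b^2)$ samples and downloaded bits. Nothing else is downloaded before step 5. Hence $L=N^K\ell$, $D=\dP L+o(L)$ and $m=b^2+o(b^2)$. By \eqref{gain}, refining the quantization in the Gaussian case,
\begin{align}
\rho^*(\dP)\leq\frac{M-1}{N^K\Gamma_M}=\frac{\lambda(\dP)}{\Gamma_M}.
\end{align}
For $N=1$, this covers all $d\geq K$. For $N\geq2$, split each message into two parts, and retrieve one by this scheme and the other by the scheme of \cite{SPIR}. The latter uses no samples and has $d=\frac N{N-1}$, where $\lambda$ vanishes. Since $\lambda$ is affine, the upper bound in \eqref{bounds} follows. With Lemmas~\ref{lem:reveal} and~\ref{lem:general}, this proves Theorem~\ref{thm1}.

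It remains to evaluate $\Gamma_M$. For the Gaussian source, $\mathrm{Var}(X|Y_{1:M})=\frac{1}{1+Ms}$, so $\Gamma_M=\frac12\log\frac{1+Ms}{1+s}$. For the binary symmetric source, $\Gamma_2=h(2q(1-q))-h(q)$. With Lemmas~\ref{lem:gauss} and~\ref{lem:binary}, this proves Theorem~\ref{thm3}.

For a finite source, $\Gamma_M=H(\bar X|Y)-H(\bar X|Y_{1:M})$. Using $\ln(1+u)\leq\sqrt u$ and subadditivity of the square root,
\begin{align}
H(\bar X|Y_{1:M})&=\mathbb E\log\Big(1+\sum_{x'\neq\bar X}\frac{P(x',Y_{1:M})}{P(\bar X,Y_{1:M})}\Big)\\
&\leq\log e\sum_{x\neq x'}\sqrt{P(x)P(x')}\,\theta^M\leq(|\bar{\mathcal X}|-1)\,\theta^M\log e.
\end{align}
With Theorem~\ref{thm1} and Lemma~\ref{lem:general}, this proves Theorem~\ref{thm2}.

Finally, consider a channel as in Corollary~\ref{cor1}. If $\max_{P_X}H(X|Y)=0$, the right inequality in \eqref{ot} is immediate. Otherwise, sending i.i.d.\ inputs from a maximizing $P_X$ creates a nontrivial source with $\bar X=X$, and Theorem~\ref{thm2} with $N=1$ gives that inequality. With Lemma~\ref{lem:single}, this proves Corollary~\ref{cor1}.

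\begin{thebibliography}{99}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{J. ACM}, 45(6), 1998.
\bibitem{GIKM} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60(3), 2000.
\bibitem{PIR} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7), 2017.
\bibitem{SPIR} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(1), 2019.
\bibitem{WU} Z.~Wang and S.~Ulukus. Symmetric private information retrieval with user-side common randomness. arXiv:2105.05807.
\bibitem{CK} C.~Cr\'epeau and J.~Kilian. Achieving oblivious transfer using weakened security assumptions. In \emph{FOCS}, 1988.
\bibitem{NW} A.~C.~A. Nascimento and A.~Winter. On the oblivious-transfer capacity of noisy resources. \emph{IEEE Trans. Inf. Theory}, 54(6), 2008.
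\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar. On oblivious transfer capacity. In \emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013.
\bibitem{SC} A.~Shekofteh and R.~A. Chou. $K$-out-of-$N$ oblivious transfer over erasure channels: Capacity and reductions. arXiv:2611.21359.
\bibitem{RP} K.~S. Rao and V.~M. Prabhakaran. A new upperbound for the oblivious transfer capacity of discrete memoryless channels. In \emph{IEEE ITW}, 2014.
\bibitem{SW} S.~Suda and S.~Watanabe. An improved lower bound on oblivious transfer capacity using polarization and interaction. In \emph{IEEE ISIT}, 2025.
\bibitem{KW} S.~Koyama and S.~Watanabe. A new lower bound on oblivious transfer capacity via reverse reconciliation. arXiv:2612.46743.
\bibitem{BCR} G.~Brassard, C.~Cr\'epeau, and J.-M. Robert. Information theoretic reductions among disclosure problems. In \emph{FOCS}, 1986.
\bibitem{JR} A.~Juels and T.~Ristenpart. Honey encryption: Security beyond the brute-force bound. In \emph{EUROCRYPT}, 2014.
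\bibitem{MR} H.~Sun and S.~A. Jafar. Multiround private information retrieval: Capacity and storage overhead. \emph{IEEE Trans. Inf. Theory}, 64(8), 2018.
\bibitem{Ozarow} L.~Ozarow. On a source-coding problem with two channels and three receivers. \emph{Bell Syst. Tech. J.}, 59(10), 1980.
\bibitem{Winter} A.~Winter. Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.}, 347, 2016.
\bibitem{Bergmans} P.~P. Bergmans. A simple converse for broadcast channels with additive white Gaussian noise. \emph{IEEE Trans. Inf. Theory}, 20(2), 1974.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 32(3), 1986.
\bibitem{GV} O.~Goldreich and R.~Vainish. How to solve any protocol problem: An efficiency improvement. In \emph{CRYPTO}, 1987.
\bibitem{Canetti} R.~Canetti. Security and composition of multiparty cryptographic protocols. \emph{J. Cryptology}, 13(1), 2000.
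\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari. Achievability proof via output statistics of random binning. \emph{IEEE Trans. Inf. Theory}, 60(11), 2014.
\end{thebibliography}

\end{document}
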